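# When Do $k$-means++ and $k$-means++ Parallel Choose the Same Centers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run $k$-means$\parallel$ for $T$ rounds, sampling $k/T$ centers per round and pruning none. We ask how large $T$ must be for its output to share almost all centers with that of $k$-means++, when the two algorithms may use common randomness. On every regular data set of intrinsic dimension $s$, this is possible if and only if $T$ grows faster than $\log\log k$ for $s<2$, faster than $\log^* k$ for $s=2$, and at any rate for $s>2$. The same conditions suffice for samples from any density on $\mathbb R^d$ with a finite moment of order greater than two. We also determine how many rounds $k$-means$\parallel$ needs for a constant bi-criteria approximation on regular data. The main ingredient is a stability theorem: on such data, an adversary who inserts $o(k)$ centers into a run of $k$-means++ changes only $o(k)$ of the others.

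## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data to the nearest center. The standard way to find a starting solution is $k$-means++ (Arthur and Vassilvitskii, 2007). It draws centers one at a time, with probabilities proportional to the current squared distances, and so makes $k$ passes over the data. The $k$-means$\parallel$ algorithm of Bahmani et al. (2012) makes only $T$ passes. Each pass draws about $\ell$ centers without updating the distances. A final stage prunes the sample to $k$ centers.

Makarychev, Reddy, and Shan (2020) ran $k$-means$\parallel$ with $\ell T=k$ and no pruning. In their experiments, its cost was nearly indistinguishable from that of $k$-means++. They also introduced Exponential Race $k$-means++, which describes $k$-means++ in continuous time. Their work suggests a possible reason for the agreement in cost. *Do the two algorithms choose essentially the same centers, and how many rounds does this take?*

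Some assumption on the data is needed. Put many points very close to the origin, and one point at each of $M,M^2,\dots,M^{k-1}$ for a huge $M$. Then $k$-means$\parallel$ typically gains one center per round, so even $T=k/2$ is too small. The answer is not evident for uniformly spread data either. The first rounds choose very different centers from $k$-means++, and each difference changes the sampling probabilities around it and causes further differences.

**Our contributions.** We answer the question for *regular* data sets, in which a ball of radius $r$ around a data point holds a $\Theta(r^s)$ fraction of the points (see Section 2). The ambient dimension is arbitrary. Let

$$
R_s(k)=\begin{cases}\ln\ln k,& s<2,\\ \log^*k,& s=2,\\ 1,& s>2,\end{cases}
$$

where values below $1$ are replaced by $1$.

First, we couple the two algorithms so that the expected number of centers chosen by only one of them is

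$$O\big(k\,(R_s(k)/T)^{\gamma}\big)$$

for a constant $\gamma>0$. When $T/R_s(k)\to\infty$, the costs also agree up to a factor $1+o(1)$ with high probability (Theorem 6.1). This threshold is sharp on *every* regular data set: if $2\le T=O(R_s(k))$, then $\Omega(k)$ centers differ in expectation under any coupling (Theorem B.3). For $s\le2$, the reason is that $\Omega(R_s(k))$ rounds are spent on a vanishing neighborhood of the first center.

Second, we show that with $\ell=k$, the number of rounds needed to reach cost $O(\mathrm{OPT}_k)$ on regular data is $\Theta(R_s(k))$ (Theorems 5.1 and B.1). The best general bound, due to Rozhoň (2020), is $O(\log\psi/\log\log\psi)$ with $\psi=\mathrm{OPT}_1/\mathrm{OPT}_k$. It is tight in the worst case, and gives $O(\log k/\log\log k)$ here. Rozhoň asked for natural assumptions that lead to iterated-logarithm behavior. Regularity with $s\ge2$ is one.

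Third, we extend the agreement of centers and the upper bound on rounds to samples from any density on $\mathbb R^d$ with a finite moment of order $2+\delta$ (Section 7). This includes Gaussian mixtures and many heavy-tailed distributions.

The couplings rest on a stability theorem for $k$-means++ (Theorem 4.1). Inserting $\varepsilon k$ centers during a run changes only $\varepsilon^{\Omega(1)}k$ centers, even if the insertions depend on all the randomness.

Our constants deteriorate quickly with the dimension, so the results give no numerical prediction for small $k$. We do not analyze the pruning stage.

**Other related work.** Bahmani et al. (2012), Bachem, Lucic, and Krause (2017), Makarychev et al. (2020), and Rozhoň (2020) compare the cost of $k$-means$\parallel$ with the optimum. For recent worst-case bounds on $k$-means++, see Reddy (2026) and Kaplan and Naori (2026). We know of no earlier result comparing the two output sets. Shah, Agrawal, and Jaiswal (2026) use low intrinsic dimension to speed up sequential seeding. Hess, Visbord, and Sabato (2023) give a different distributed algorithm that stops early on Gaussian mixtures.

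Our framework is a geometric form of the exponential race of Makarychev et al. Tracing influence backward along time-ordered chains comes from the study of random sequential adsorption (Penrose and Yukich, 2002). There the interaction range is bounded. Here all scales interact, and dealing with this is the main part of Section 4. The decomposition into rings in Section 7 is standard in quantization (Graf and Luschgy, 2000), and the packing argument there is standard for nearest neighbors (Biau and Devroye, 2015).

## 2 Preliminaries

Let $X$ be a set of $n$ distinct points in Euclidean space. Write $\mu(Y)=|Y|/n$ and $B(x,r)=\{x'\in X:\|x-x'\|\le r\}$. Let $D(x,C)$ be the distance from $x$ to a set $C$. We normalize costs by $n$:

$$\mathrm{cost}(Y,C)=\frac1n\sum_{x\in Y}D(x,C)^2,\qquad \mathrm{OPT}_j=\min_{|C|=j}\mathrm{cost}(X,C).$$

**$k$-means++ seeding.** Start from a uniformly random $c_1\in X$. Until there are $k$ centers, add one point, choosing $x$ with probability $\mathrm{cost}(x,C)/\mathrm{cost}(X,C)$.

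**$k$-means$\parallel$ seeding.** Start in the same way. In each round, add every $x$ independently with probability $\min\{1,\lambda(x)\}$, where $\lambda(x)=\ell\,\mathrm{cost}(x,C)/\mathrm{cost}(X,C)$ and $\ell\ge1$. The variant $k$-means$\parallel_{\rm Pois}$ of Makarychev et al. uses probability $1-e^{-\lambda(x)}$. Our results hold for both. Let $\Phi_i$ be the cost after $i$ rounds. A round that starts at cost $0$ does nothing.

**Regular data sets.** Let $s>0$ and $b\ge1$. We call $X$ *$(s,b)$-regular down to scale $h_0$* if its diameter is at most $1$ and

$$r^s/b\le\mu(B(x,r))\le b\,r^s\tag{1}$$

for all $x\in X$ and $h_0\le r\le1$. For example, take $n$ samples from a density bounded above and below on an $s$-dimensional cube or compact smooth manifold. By the Chernoff bound, the rescaled sample is regular down to scale $O((\log n/n)^{1/s})$ with high probability.

Unless stated otherwise, $X$ is regular and $k,\ell\le\kappa h_0^{-s}$ for a sufficiently small $\kappa=\kappa(s,b)$. In the example, this allows $k$ of order $n/\log n$. The symbols $O,\Omega,\lesssim,\asymp$ hide constants that depend on $s$ and $b$, but not on $\kappa$. All statements about regular data hold for every fixed $c_1$. The next lemma is proved in Appendix A.

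**Lemma 2.1.** *(a) Let $h_0\le h\le\min\{\rho,1\}$. A subset of $B(y,\rho)$ with pairwise distances greater than $2h$ has $O((\rho/h)^s)$ points.*

*(b) We have $n\ge k/(b\kappa)$, and $\mathrm{OPT}_j\asymp j^{-2/s}$ for $j\le3k$.*

## 3 General framework

In this section only, $X$ is arbitrary unless we say it is regular. Let $H_0=\max\{1,\operatorname{diam}X\}$. We drive both algorithms by one Poisson process on $X\times(0,H_0]\times(0,\infty)$ with intensity $\mu(dx)\,2r\,dr\,dt$. A point $(x,r,t)$ of this process is an *atom* with location $x$, radius $r$, time $t$, and ball $B(x,r)$. We compute expected numbers of atoms, and of tuples of atoms, by integrating against the intensity (the Mecke formula).

The *race* $A_t$ starts at $A_0=\{c_1\}$. An arriving atom is *accepted* if its ball contains no center, and its location then becomes a center. A point $x$ is added at rate $D(x,A_t)^2/n$. This is the exponential race of Makarychev et al. (2020, Section 7), and its first $k$ centers are distributed as the output of $k$-means++.

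A *perturbed race* $C_t$ starts from $c_1$ and follows the same acceptance rule, but may also receive other points of $X$ at arbitrary times. We call these points *intruders*. They may depend on the whole Poisson process.

In any perturbed race, the ball of an atom contains a center once the atom has arrived. For a time interval $I$, let $g_I(x)$ be the minimum of $H_0$ and of $\|x-x'\|+r'$ over atoms $(x',r',t')$ with $t'\in I$. Then $D(x,C_t)\le g_I(x)$ once $I$ has ended, and

$$\Pr[g_I(x)>r]\le\exp\big(-|I|\,r^2\mu(B(x,r/2))/4\big).\tag{2}$$

For regular $X$ and $r\ge2h_0$, this probability is at most $\exp(-\Omega(|I|r^{s+2}))$.

**Lemma 3.1.** *Let $X$ be regular and $h_0\le h\le\min\{\rho,1\}$. By time $h^{-(s+2)}$, a perturbed race accepts at most $O((\rho/h)^s)+Z$ atoms located in $B(y,\rho)$. Here $Z$ is Poisson with mean $O((\rho/h)^s)$ and is the same for all perturbed races.*

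*Proof.* Accepted atoms of radius greater than $2h$ have locations more than $2h$ apart, so Lemma 2.1 bounds their number. Let $Z$ count all atoms of radius at most $2h$ that arrive in $B(y,\rho)$ by this time. ∎

We now realize $k$-means$\parallel$ as a perturbed race. Put $t_0=0$ and $t_i=t_{i-1}+\ell/\Phi_{i-1}$, or $t_i=t_{i-1}$ if $\Phi_{i-1}=0$. An atom with time in $(t_{i-1},t_i]$ is *selected* if its ball misses $C_{t_{i-1}}$. We add its location when it arrives.

The number of selected atoms at $x$ in a round is Poisson with mean $\lambda(x)$, so this is $k$-means$\parallel_{\rm Pois}$. To get $k$-means$\parallel$, at time $t_i$ we add each remaining point independently, with the probability that raises its total to $\min\{1,\lambda(x)\}$. After $t_T$ we continue with no intruders. During a round, an atom whose ball misses the current centers is selected. Hence both processes are perturbed races.

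**Lemma 3.2.** *Let $k=\ell T$, $C=C_{t_T}$, and*

$$m=\ell\sum_{i=1}^T\mathbb E\big[1-\Phi_i/\Phi_{i-1}\big],$$

*where $0/0=0$. The expected number of intruders is at most $2m$. Moreover, $\mathbb E\big||C|-k\big|\le1+\sqrt k+m$ and $\mathbb E\,e^{|C|}\le e^{1+2k}$.*

*Proof.* Condition on the start of round $i$, and let $m_i$ be the conditional expectation of $\ell(1-\Phi_i/\Phi_{i-1})$. Atoms are selected at rate $\Phi_{i-1}$. They are accepted at a rate equal to the current cost, which is at least $\Phi_i$. So in expectation at most $m_i$ atoms are selected but not accepted.

These include all selected atoms at a point except the first. Therefore $\sum_x(\lambda(x)-1+e^{-\lambda(x)})\le m_i$. The probability $p(x)$ of adding $x$ lies in $[1-e^{-\lambda(x)},\lambda(x)]$. It follows that at most $m_i$ points are added at time $t_i$ in expectation, and that $\ell-m_i\le\sum_xp(x)\le\ell$.

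The numbers of points added in the rounds, minus their conditional means, are martingale differences of total variance at most $k$. This gives the second bound. The third follows from $\prod_x(1+(e-1)p(x))\le e^{2\ell}$. ∎

## 4 Stability of $k$-means++

Fix $h\in[h_0,1]$. In this section we consider only atoms with time at most $t^*=h^{-(s+2)}$. In applications, $h^{-s}\asymp k$.

**Theorem 4.1.** *There is $\gamma_1=\gamma_1(s,b)\in(0,1/2]$ such that the following holds for $0<\varepsilon\le1$. If a perturbed race has at most $\varepsilon h^{-s}$ intruders in expectation, then*

$$\mathbb E\max_{t\le t^*}|A_t\triangle C_t|\lesssim\varepsilon^{\gamma_1}h^{-s}.$$

### 4.1 Proof overview of Theorem 4.1

Whether an atom is accepted depends on earlier atoms located in its ball. Those depend on still earlier atoms, whose balls are typically larger. We follow these dependencies backward from a point $y$. At each scale there is a constant probability of a barrier around $y$ that they cannot cross, and different scales are nearly independent. So the dependencies reach distance $Lh$ with probability $L^{-\Omega(1)}$. If they do not, and no intruder is that close to $y$, the two races agree near $y$.

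### 4.2 Chains of atoms

An atom $(x',r',t')$ *guards* $(x,r,t)$ if $t'<t$ and $\|x-x'\|+r'\le r$. An atom is *live* if it has no guard. A guard leaves a center in the ball of the guarded atom, so every accepted atom is live.

A *chain* is a sequence of atoms with decreasing times, each located in the ball of the previous one. For $L\ge2$, call $y$ *$L$-confined* if every chain of live atoms whose first location is in $B(y,2h)$ has all its balls inside $B(y,Lh)$.

**Lemma 4.2.** *If $y$ is $L$-confined, then two perturbed races with no intruders in $B(y,Lh)$ accept the same atoms located in $B(y,2h)$.*

*Proof.* Let $\mathcal K$ be the set of atoms on the chains in the definition. An atom of $\mathcal K$ is accepted exactly when its ball contains neither $c_1$ nor the location of an earlier accepted atom. Such an earlier atom is live, so it also belongs to $\mathcal K$. By induction on time, the races agree on $\mathcal K$. This set contains every live atom located in $B(y,2h)$. ∎

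We state the main lemma under a local hypothesis, for use in Section 7. It is proved in Section 4.3.

**Lemma 4.3.** *Keep only atoms of radius at most $H\le H_0$. Suppose that (1) holds for all $x\in B(y,H)$ and $h\le r\le H$. For $2\le L\le H/h$, the point $y$ is $L$-confined with probability $1-O(L^{-\gamma_0})$, where $\gamma_0=\gamma_0(s,b)>0$.*

*Proof of Theorem 4.1.* Let $Y\subseteq X$ be a maximal set with pairwise distances greater than $2h$. Then $|Y|\lesssim h^{-s}$, and the balls $B(y,2h)$ with $y\in Y$ cover $X$. Put $L=2\varepsilon^{-1/(s+\gamma_0)}$. Call $y\in Y$ *bad* if it is not $L$-confined or if $B(y,Lh)$ contains an intruder.

Apply Lemma 4.3 with $H=1$. (If $Lh>1$, confinement is automatic.) Each intruder makes $O(L^s)$ points of $Y$ bad. So the expected number of bad points is

$$O\big((L^{-\gamma_0}+\varepsilon L^s)h^{-s}\big)=O(\varepsilon^{2\gamma_1}h^{-s}),\qquad \gamma_1=\frac{\gamma_0}{2(s+\gamma_0)}.$$

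Every point of $A_t\triangle C_t$ is an intruder or the location of an atom accepted by exactly one race. By Lemma 4.2, such an atom lies in $B(y,2h)$ for a bad $y$. By Lemma 3.1, this ball holds $O(1+Z_y)$ accepted atoms, where $\mathbb EZ_y^2\lesssim1$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_{y\text{ bad}}(1+Z_y)\lesssim\varepsilon^{\gamma_1}h^{-s}$. ∎

### 4.3 Proof of Lemma 4.3

We will choose a large constant $N>6$ and then a larger constant $\Lambda\ge8N$. Let $J=\lfloor\log_\Lambda L\rfloor$. We may assume $J\ge1$.

The *size* of an atom $(x,r,t)$ is $\|x-y\|+r$. The size of a guard is at most that of the atom it guards. For $j\ge0$, *shell $j$* consists of the atoms with size in $(h\Lambda^j,h\Lambda^{j+1}]$. Different shells are independent. An atom is *$j$-live* if it lies in shell $j$ and has no guard in shell $j$.

For $0\le j<J$, put $u_j=4h\Lambda^j$ and $Q_j=B(y,Nu_j)$. Let $E_j$ be the event that both of the following hold:

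1. Every $j$-live atom located in $Q_j$ has radius at most $u_j$.
2. In every chain of $j$-live atoms with radii at most $u_j$ and locations in $Q_j\setminus B(y,2u_j)$, the radii sum to at most $Nu_j/2$.

The event $E_j$ depends only on shell $j$. Call $j$ *spoiled* if a live atom of a higher shell is located in $Q_j$.

Suppose that $E_j$ holds and $j$ is not spoiled. Then every live atom located in $Q_j$ has radius at most $u_j$. Follow a chain of live atoms from $B(y,2h)$. Between its last location in $B(y,2u_j)$ and its first location outside $Q_j$, it could travel at most $u_j+Nu_j/2<(N-2)u_j$. So no location is outside $Q_j$, and all its balls lie in $B(y,(N+1)u_j)\subseteq B(y,Lh)$. Thus $y$ is $L$-confined.

**Claim 4.4.** *For a suitable $N$, we have $\Pr[E_j]\ge p$, where $p>0$ does not depend on $\Lambda$.*

**Claim 4.5.** *For a suitable $\Lambda$, fewer than $pJ/2$ indices are spoiled with probability at least $1-e^{-pJ/8}$.*

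By Claim 4.4 and the Chernoff bound, at least $pJ/2$ of the events $E_j$ occur with probability at least $1-e^{-pJ/8}$. With Claim 4.5, confinement fails with probability at most $2e^{-pJ/8}=O(L^{-\gamma_0})$. It remains to prove the claims.

*Proof of Claim 4.4.* Measure length in units of $u_j$, mass in units of $u_j^s$, and time in units of $u_j^{-(s+2)}$. This preserves (1) and the form of the intensity. Now $u_j=1$, $h\le1/4$, $t^*=h^{-(s+2)}$, and $\mu(Q_j)\le bN^s$. A guard of an atom of shell $j$ lies in shell $j$ whenever its size exceeds $1/4$.

We begin with condition 2. Split time into blocks $I_0=(0,1]$ and $I_q=(2^{q-1},2^q]$, keeping those that start before $t^*$. Set

$$v_q=(N2^q)^{\frac1{2(s+2)(s+3)}},\qquad r_q=\min\{1,\,v_q2^{-q/(s+2)}\},\qquad n_q=\lceil e^2b\,v_q^{s+2}\rceil.$$

For large $N$ we have $v_q\ge4$, so $r_0=1$ and $r_q\ge2h$.

Consider an atom $(x,r,t)$ with $x\in Q_j\setminus B(y,2)$, $t\in I_q$, and $r_q<r\le1$. Any earlier atom located in $B(x,r/2)$ with radius at most $r/2$ is a guard in shell $j$. So the expected number of such atoms that are $j$-live is at most

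$$bN^s2^q\exp(-\Omega(v_q^{s+2})).$$

Next, count chains of $n_q$ atoms with locations in $Q_j$, times in $I_q$, and radii at most $r_q$. Since the times are ordered, their expected number is at most

$$bN^s\,(br_q^s)^{n_q-1}\frac{(r_q^22^q)^{n_q}}{n_q!}\le bN^s2^q\frac{(bv_q^{s+2})^{n_q}}{n_q!}\le bN^s2^qe^{-n_q}.$$

Both bounds, summed over $q$, tend to $0$ as $N\to\infty$. When there are no such atoms and no such chains, the radii of any chain in condition 2 sum to at most

$$\sum_qn_qr_q\lesssim\sum_qv_q^{s+3}2^{-q/(s+2)}\lesssim N^{1/4}.$$

Fix $N$ so that condition 2 holds with probability at least $3/4$.

We turn to condition 1. For a large constant $K$, let $W=Q_j\times(1,K]\times(0,K]$. An atom $(x,r,t)$ of shell $j$ with $x\in Q_j$ and $r>1$ is in $W$ or falls under one of two cases.

**Case 1:** $r\le K$ and $t>K$. Look for a guard located in $B(x,1/2)$ with radius in $(1/4,1/2]$. The expected number of atoms in this case with no such guard is $O(N^sK^2e^{-\Omega(K)})$.

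**Case 2:** $r>K$. Look for a guard located in $B(x,r/2)\setminus Q_j$ with radius at most $r/2$. For large $K$, this set has mass $\Omega(r^s)$. The expected number of atoms in this case with no such guard is at most

$$bN^s\int_K^\infty\!\!\int_0^\infty e^{-\Omega(tr^{s+2})}\,dt\;2r\,dr\lesssim(N/K)^s.\tag{3}$$

Fix $K$ so that the two expectations sum to at most $1/4$. With probability at least $1/2$, condition 2 holds and all atoms in both cases have the specified guards. These guards lie in shell $j$. This event depends only on atoms outside $W$. Independently, $W$ contains no atom with probability at least $e^{-bN^sK^3}$. Together the two events imply $E_j$, so we can take $p=\frac12e^{-bN^sK^3}$. ∎

*Proof of Claim 4.5.* Return to the original units. For $i\ge1$, let $G_i$ count the indices $j<\min\{i,J\}$ for which $Q_j$ contains the location of an atom of shell $i$ with no guard in shells $i-1$ and $i$. At most $\sum_iG_i$ indices are spoiled.

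An atom $(x,r,t)$ of shell $i$ located in such a $Q_j$ has $r>h\Lambda^i/2$. Every earlier atom located in $B(x,r/2)$ with radius in $(r/4,r/2]$ is a guard in shell $i-1$ or $i$. As in (3), the expected number of these atoms with no such guard is $O((N\Lambda^{j-i})^s)$. The sets $Q_j$ are nested, so for $g\ge1$,

$$\Pr[G_i\ge g]\lesssim N^s\Lambda^{-s(g+(i-J)^+)}.$$

For large $\Lambda$, this yields $\prod_i\mathbb Ee^{2G_i}\le\exp(O(N^s\Lambda^{-s}J))\le e^{pJ/4}$. The $G_i$ with even $i$ are independent, as are those with odd $i$. By Cauchy–Schwarz, $\mathbb E\exp(\sum_iG_i)\le e^{pJ/8}$. Markov's inequality finishes the proof. ∎

## 5 Bound on the number of rounds

**Theorem 5.1.** *For some $i_0=O(R_s(\ell))$, we have $\mathbb E\Phi_{i_0}\lesssim\ell^{-2/s}$. If $s>2$, one can take $i_0=1$. In particular, for $\ell=k$ the expected cost after $i_0$ rounds is $O(\mathrm{OPT}_k)$.*

*Proof.* Write $\rho(x)=\|x-c_1\|$. For $2h_0\le r<\rho(x)$, every point of $B(x,r/2)$ is at distance at least $\rho(x)/2$ from $c_1$. Since $t_1\ge\ell$, the first round misses this ball with probability at most $\exp(-\Omega(\ell\rho(x)^2r^s))$. Integrating over $r$ and using $h_0\le\ell^{-1/s}$, we get

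$$\mathbb E\,D(x,C_{t_1})^2\lesssim(\ell\rho(x)^2)^{-2/s}.\tag{4}$$

Let $z_i=1+\ell^{2/s}\,\mathbb E\Phi_i$, so $z_i\le z_0\le2\ell^{2/s}$. Fix $i\ge1$ and put $Z=z_{i-1}^{2/(s+2)}$. Apply (2) to round $i$, conditionally on its start. By Jensen's inequality,

$$\mathbb E\,D(x,C_{t_i})^2\lesssim\mathbb E(\Phi_{i-1}/\ell)^{2/(s+2)}+h_0^2\lesssim\ell^{-2/s}Z.$$

For each $x$, use the smaller of this bound and (4). Since $Z^{-s/4}\ge h_0$, regularity gives

$$z_i\lesssim1+\int_1^Z\mu\big(B(c_1,v^{-s/4})\big)\,dv\lesssim1+\int_1^Zv^{-s^2/4}\,dv.$$

Consequently,

$$z_i\lesssim\begin{cases}z_{i-1}^{2/(s+2)},&s<2,\\ \ln(1+z_{i-1}),&s=2,\\ 1,&s>2.\end{cases}\tag{5}$$

In each case, $z_i=O(1)$ after the stated number of rounds. ∎

## 6 Coupling $k$-means$\parallel$ with $k$-means++

Let $A$ be the first $k$ centers of the race, and let $C=C_{t_T}$ be the output of $k$-means$\parallel$ on the same atoms.

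**Theorem 6.1.** *There is $\gamma=\gamma(s,b)>0$ such that the following holds. Let $T\le k$, $\ell=k/T$, and $\xi=(R_s(k)/T)^\gamma$.*

*I. We have $\mathbb E|A\triangle C|\lesssim\xi k$.*

*II. With probability $1-O(\xi)$, we have $|\mathrm{cost}(X,C)-\mathrm{cost}(X,A)|\le\xi\,\mathrm{cost}(X,A)$.*

*Proof of Part I.* Write $R=R_s(k)$ and $\varepsilon=(R/T)^{\gamma_1/2}$. We take $\gamma=\gamma_1/8$, so $\xi=\varepsilon^{1/4}$. We may assume that $T/R$ exceeds a large constant, since otherwise both parts are trivial.

Let $\mathcal E$ be the event $|C|\le3k$. By Lemma 3.2, $\mathbb E[(k+|C|)\mathbf 1_{\mathcal E^c}]=O(1)$. On $\mathcal E$ we have $\Phi_T\ge\mathrm{OPT}_{3k}$, and therefore

$$t_T\le k/\mathrm{OPT}_{3k}=:h^{-(s+2)}.$$

Here $h\asymp k^{-1/s}$, and $h_0\le h\le1$.

We bound the quantity $m$ of Lemma 3.2. Bound each of its first $i_0$ terms by $1$. For the other terms use $1-v\le\ln(1/v)$, which makes the sum telescope on $\mathcal E$. Jensen's inequality and Theorem 5.1 give

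$$m\le\ell\Big(i_0+\ln\Big(1+\frac{\mathbb E\Phi_{i_0}}{\mathrm{OPT}_{3k}}\Big)\Big)+k\Pr[\mathcal E^c]\lesssim\ell(R+\ln T)\lesssim k\sqrt{R/T}.\tag{6}$$

By Theorem 4.1, $\mathbb E[|A_{t_T}\triangle C|\,\mathbf 1_{\mathcal E}]\lesssim\varepsilon k$. One of the sets $A$ and $A_{t_T}$ contains the other, so

$$|A\triangle A_{t_T}|=\big||A_{t_T}|-k\big|\le|A_{t_T}\triangle C|+\big||C|-k\big|.\tag{7}$$

Lemma 3.2 bounds the expectation of the last term by $O(\varepsilon k)$. Hence $\mathbb E|A\triangle C|\lesssim\varepsilon k$. ∎

*Proof of Part II.* Let $h'$ be a large constant multiple of $k^{-1/s}$, and let $t'=(h')^{-(s+2)}$. By Lemma 3.1 and Chebyshev's inequality, $|A_{t'}|\le k/2$ with probability $1-O(1/k)$. If this holds and $t_T<t'$, then the left side of (7) is at least $k/2$. So with probability $1-O(\varepsilon)$, we have both $A\supseteq A_{t'}$ and $t_T\ge t'$. On this event, $D(x,A)$ and $D(x,C)$ are at most $g(x)=g_{(0,t']}(x)$.

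Let $u\ge h'$. The values $\min\{D(x,A),u\}$ and $\min\{D(x,C),u\}$ agree unless $x$ is within distance $u$ of $A\triangle C$. Thus

$$|\mathrm{cost}(X,C)-\mathrm{cost}(X,A)|\le bu^{s+2}|A\triangle C|+\int(g^2-u^2)^+\,d\mu.$$

By (2), the integral has expectation $O((h')^2(h'/u)^{s+2})$. Choose $(u/h')^{s+2}=\varepsilon^{-1/2}$. The right side then has expectation $O(\sqrt\varepsilon\,\mathrm{OPT}_k)$. Since $\mathrm{cost}(X,A)\ge\mathrm{OPT}_k$, Markov's inequality completes the proof. ∎

## 7 Samples from arbitrary densities

We now drop the regularity assumption. Fix $0<\delta\le2$.

**Theorem 7.1.** *Let $P$ be a distribution on $\mathbb R^d$ with a density $f$ and a finite moment of order $2+\delta$. Let $X$ consist of $n$ independent samples from $P$. Suppose that $T\le k$, $\ell=k/T$, $n/k\to\infty$, and $T/R_d(k)\to\infty$. Then $\mathbb E|A\triangle C|=o(k)$.*

By Theorem B.3, the condition on $T$ cannot be weakened, even for the uniform distribution on a cube. We first prove a version of Theorem 5.1 that holds for every data set in $\mathbb R^d$.

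**Lemma 7.2.** *For any finite $X\subset\mathbb R^d$ and $c_1\in X$, let $w=\frac1n\sum_x(1+\|x-c_1\|)^{2+\delta}$. Then $\mathbb E\Phi_{i_0}\lesssim w\,\ell^{-2/d}$ for some $i_0=O(R_d(\ell))$. The constants depend only on $d$ and $\delta$.*

*Proof.* For $j\in\mathbb Z$, let $V_j=\{x\in X:2^j\le\|x-c_1\|<2^{j+1}\}$ and $a_j=4^j\mu(V_j)$. Then $a_j\le w2^{-\delta|j|}$.

Consider a round of length $\tau$. For $r\le2^{j+1}$, split $V_j$ into $O((2^j/r)^d)$ cells of diameter at most $r/2$. By (2), a cell of mass $\nu$ contributes at most $\nu e^{-\tau r^2\nu/4}\lesssim1/(\tau r^2)$ to the expected mass left at distance greater than $r$ from the centers. So the expected cost of $V_j$ after the round is at most a constant times

$$\int_0^\infty r\min\Big\{\mu(V_j),\frac{2^{jd}}{\tau r^{d+2}}\Big\}\,dr\lesssim a_j^{d/(d+2)}\tau^{-2/(d+2)}.\tag{8}$$

Now let $d\ge2$. The first round picks a superset of a random set $S\subseteq V_j$ that contains each point independently with probability $p=1-e^{-t_14^j/n}$. Let $r_x$ be the distance from $x$ to $(S\setminus\{x\})\cup\{c_1\}$. The open Euclidean balls of radius $r_x/2$ around the points $x\in S$ are disjoint, so $\sum_{x\in S}r_x^d\lesssim2^{jd}$. Since $r_x$ is independent of whether $x\in S$,

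$$\frac1n\,\mathbb E\sum_{x\in V_j\setminus S}r_x^d=\frac{1-p}{np}\,\mathbb E\sum_{x\in S}r_x^d\lesssim\frac{2^{jd}}{t_14^j}.$$

Hölder's inequality gives

$$\mathbb E\,\mathrm{cost}(V_j,C_{t_1})\lesssim a_j^{1-2/d}\,t_1^{-2/d}.\tag{9}$$

Put $z_i=1+\ell^{2/d}\,\mathbb E\Phi_i/w$, and note that $t_1\ge\ell/w$. For $d=1$, summing (8) over $j$ and using Jensen's inequality gives $z_i\lesssim z_{i-1}^{2/3}$. For $d\ge3$, summing (9) gives $z_1\lesssim1$. For $d=2$, the two bounds give

$$z_i\lesssim1+\sum_j\min\{1,2^{-\delta|j|/2}\sqrt{z_{i-1}}\}\lesssim\ln(1+z_{i-1}).$$

This is recurrence (5) with $s=d$. ∎

*Proof of Theorem 7.1.* Constants may now depend on $P$. We first show that $\mathrm{OPT}_{3k}\gtrsim k^{-2/d}$ with probability $1-o(1)$.

Choose a bounded set $U$ with $P(U)\ge3/4$ on which $f$ is bounded. Tile space by cubes whose side $u$ is a small constant times $k^{-1/d}$. For any $3k$ centers, the parts of $U$ in cubes within distance $u$ of a center have $P$-mass at most $1/4$. Only $O(k)$ cubes $Q$ meet $U$, so

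$$\mathbb E\sum_Q|\mu(X\cap U\cap Q)-P(U\cap Q)|\lesssim\sqrt{k/n}\to0.$$

With probability $1-o(1)$, every choice of $3k$ centers therefore leaves a quarter of $X$ at distance at least $u$.

As in Section 6, with probability $1-o(1)$ we have $t_T\le t^*=h^{-(d+2)}$ for a deterministic $h\asymp k^{-1/d}$. Since $\mathbb Ew=O(1)$, Lemma 7.2 and the calculation in (6) give $m=o(k)$. By (7) and Lemma 3.2, it now suffices to show that, in expectation, $o(k)$ atoms with time at most $t^*$ are accepted by exactly one race. Fix large $\rho,M,b,L$, with $\rho$ a power of $2$. We cover these atoms by four groups.

*Atoms with $\|x\|>\rho$.* Let $U_j=\{2^j<\|x\|\le2^{j+1}\}$ and $\alpha_j=t^*4^jP(U_j)\lesssim t^*2^{-\delta j}$. Each race accepts $O(\alpha_j^{d/(d+2)})$ atoms in $U_j$ in expectation. For $\alpha_j\ge1$, this follows as in Lemma 3.1, splitting at radius $2^j\alpha_j^{-1/(d+2)}$ and using packing in $\mathbb R^d$. For $\alpha_j<1$, the expectation is at most $t^*\,\mathbb E\,\mathrm{cost}(X\cap U_j,\{c_1\})\lesssim\alpha_j$. The total is $O(k\rho^{-\delta d/(d+2)})$. From now on $\|x\|\le\rho$.

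*Atoms with $r>Mh$.* By packing, each race accepts $O(k(\rho/M)^d)$ of them. From now on $r\le Mh$.

*Atoms at rough points.* Put $H=L^2h$. Call $y\in X$ *smooth* if it satisfies the hypothesis of Lemma 4.3 with $s=d$, and *rough* otherwise. Let $\omega_d$ be the volume of the unit ball. Condition on a sample point $y$ that is a Lebesgue point of $f$ with $1/b<\omega_df(y)<b$.

Since $nh^d\to\infty$, for each fixed cube $Q$ the quantity $h^{-d}\mu(X\cap(y+hQ))$ tends in probability to $f(y)\operatorname{vol}(Q)$. Approximating balls by unions of cubes from one fine grid shows that $y$ is smooth with probability $1-o(1)$. So this group has expected size $O(M^2k(\zeta(b)+o(1)))$, where $\zeta(b)=P\{\omega_df\notin(1/b,b)\}$ tends to $0$ as $b\to\infty$.

*Atoms at smooth points.* Discard atoms of radius greater than $H$, and regard the accepted ones as intruders in their respective races. By packing, $O_\rho(kL^{-2d})$ of these have norm at most $\rho+1$. Among the smooth points of norm at most $\rho$, take a maximal set $Y$ with pairwise distances greater than $2h$. Then $|Y|=O_\rho(k)$, and each intruder is within distance $Lh$ of $O(L^d)$ points of $Y$.

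Define bad points as in the proof of Theorem 4.1. By Lemma 4.3, their expected number is $O_{\rho,b}(k(L^{-\gamma_0}+L^{-d}))+o(k)$. Given $X$, the number of atoms of radius at most $Mh$ located in $B(y,2h)$ is Poisson with mean $O(bM^2)$. By Lemma 4.2 and Cauchy–Schwarz, this group has expected size

$$O_{\rho,M,b}\big(k(L^{-\gamma_0}+L^{-d})^{1/2}\big)+o(k).$$

Divide the four bounds by $k$, and let $k,L,b,M,\rho$ tend to infinity in this order. ∎

# Appendix

Throughout the appendix, $X$ is regular and the conventions of Section 2 apply.

## A Details for Preliminaries

*Proof of Lemma 2.1.* For (a), the balls of radius $h$ around the points are disjoint and lie in $B(y,2\rho)$. Each has mass at least $h^s/b$.

For (b), the bound on $n$ follows from $1/n\le bh_0^s$. Put $h=(b/j)^{1/s}$. If $h\le1$, a maximal subset of $X$ with pairwise distances greater than $2h$ has at most $j$ points, so $\mathrm{OPT}_j\le4h^2$. This bound is trivial if $h>1$.

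Now put $r=(2bj)^{-1/s}\ge h_0$. The data points within $r/2$ of any center lie in some $B(x,r)$, so their mass is at most $1/(2j)$. Hence $\mathrm{OPT}_j\ge r^2/8$. ∎

## B Lower bounds

### B.1 Lower bound on the number of rounds

Put $\theta=\ell^{1+2/s}$. Since $\Phi_0\asymp1$, we have $\ell\le t_1\lesssim\ell$. Limits below are uniform over $X$ and $c_1$.

**Theorem B.1.** *Let $s\le2$ and $\ell\to\infty$. There are $i^*=\Omega(R_s(\ell))$ and $S^*=o(1)$ such that, with probability $1-o(1)$,*

$$t_{i^*}\le S^*\theta\qquad\text{and}\qquad\Phi_{i^*}\ge\ell^{-2/s}/S^*.$$

*In particular, for $\ell=k$, the ratio $\Phi_{i^*}/\mathrm{OPT}_k$ tends to infinity in probability.*

The first round puts too few centers near $c_1$. The next lemma, valid for every $s$, shows that this shortage persists. Let $\beta=2(4b^2)^{1/s}$ and $V(\rho)=\{x\in X:\rho/\beta<\|x-c_1\|\le\rho\}$.

**Lemma B.2.** *Let $\ell^{-2/s}\le S\le\rho^{2+4/s}$ and $1\le M\le\rho^{-2}$. With probability $1-O(1/M)$, the following holds for all $i\ge1$ with $t_i\le S\theta$: a subset of $V(\rho)$ of mass $\Omega(\rho^s)$ is at distance $\Omega((M\ell\rho^2)^{-1/s})$ from $C_{t_i}$.*

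*Proof.* The hypotheses give $\ell\rho^{s+2}\ge1$. So $\rho/\beta\ge h_0$, and $\mu(V(\rho))\ge\rho^s/(2b)$.

Let $V^+=\{x\in X:\rho/(2\beta)<\|x-c_1\|\le2\rho\}$, and let $N$ count the centers put in $V^+$ by rounds with $t_i\le S\theta$. Whether $t_i\le S\theta$ is known when round $i$ starts. Costs only decrease, so (4) gives

$$\mathbb EN\le t_1\,\mathrm{cost}(V^+,\{c_1\})+S\theta\,\mathbb E\,\mathrm{cost}(V^+,C_{t_1})\lesssim\ell\rho^{s+2}+S\ell\rho^{s-4/s}\lesssim\ell\rho^{s+2}.$$

Thus $N\le M\ell\rho^{s+2}$ with probability $1-O(1/M)$. Let $r=(M\ell\rho^2)^{-1/s}/(2\beta)$. Then $h_0\le r\le\rho/(2\beta)$, so only centers in $V^+$ can be within distance $r$ of $V(\rho)$. Their balls of radius $r$ cover mass at most $Nbr^s\le\rho^s/(4b)$. ∎

*Proof of Theorem B.1.* Let $F(S)=S^{-(2-s)/4}$ for $s<2$, and $F(S)=\ln(1/S)$ for $s=2$. Suppose $S$ lies between $\ell^{-2/s}$ and a small constant. Consider the radii $\rho=\beta^{-j}$ with $S\le\rho^{2+4/s}\le\sqrt S$. There are $\Omega(\ln(1/S))$ of them, and their rings $V(\rho)$ are disjoint.

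Each such radius satisfies $\rho^2\le S^{s/(2s+4)}$, so Lemma B.2 applies with $M=F(S)^{s/4}$. By Markov's inequality, with probability $1-O(1/M)$ its conclusion holds for at least half of the rings. Each of those has cost $\Omega((M\ell)^{-2/s}\rho^{s-4/s})$, and $\rho^{s-4/s}\ge S^{-(2-s)/4}$. On this event, every $i\ge1$ with $t_i\le S\theta$ satisfies

$$\Phi_i\gtrsim\sqrt{F(S)}\;\ell^{-2/s},\qquad t_{i+1}\le\big(S+O(F(S)^{-1/2})\big)\theta\le F(S)^{-1/3}\theta.$$

Choose $S_1\asymp\ell^{-2/s}$ with $t_1\le S_1\theta$, and set $S_{i+1}=F(S_i)^{-1/3}$. For $s<2$, we have $S_{i+1}=S_i^{(2-s)/12}$. For $s=2$, we have $1/S_{i+1}\ge\ln\ln(1/S_i)$ while $S_i$ is small. In both cases, $S^*:=S_{i^*+1}=o(1)$ for some $i^*=\Omega(R_s(\ell))$.

Apply the estimate above to $S_1,\dots,S_{i^*}$. The sequence at least doubles at each step, so the total failure probability is $O(\sum_{i\le i^*}S_{i+1}^{3s/4})=o(1)$. If no step fails, then $t_{i^*}+\ell/\Phi_{i^*}\le S^*\theta$. This gives both conclusions. ∎

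### B.2 Lower bound on the number of different centers

**Theorem B.3.** *For every $\Gamma\ge1$ there are $\varepsilon>0$ and $k_0$, depending only on $s,b,\Gamma$, such that the following holds. If $k\ge k_0$, $2\le T\le\Gamma R_s(k)$, and $\ell=k/T$, then every coupling of the outputs $A$ of $k$-means++ and $C$ of $k$-means$\parallel$ has $\mathbb E|A\triangle C|\ge\varepsilon k$.*

*Proof.* For a small fixed $\eta>0$, define

$$\mathrm{in}(C)=\max_{y\in X}|C\cap B(y,\eta)|,\qquad\mathrm{out}(C)=\min_{y\in X}|C\setminus B(y,\eta)|.$$

Adding a point changes either statistic by at most $1$. It suffices to show that, for one of them, the expectations under the two algorithms differ by at least $\varepsilon k$.

Until the race has $k$ centers, it accepts atoms at rate at least $\mathrm{OPT}_k$. So it finds $A$ by time $2k/\mathrm{OPT}_k\asymp k^{1+2/s}$ with probability $1-o(1)$. Every ball of radius $\eta$ lies in one of $O(\eta^{-s})$ fixed balls of radius $3\eta$. For large $k$, Lemma 3.1 and Chebyshev's inequality give

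$$\mathbb E\,\mathrm{in}(A)\le K\eta^sk,\qquad\mathbb E\,\mathrm{out}(A)\ge(1-K\eta^s)k,\tag{10}$$

where $K$ depends only on $s$ and $b$.

**Case 1:** $s\le2$. Let $i_1=\min\{T,i^*\}$. Since $R_s(\ell)\asymp R_s(k)\to\infty$, we have $(i_1-1)/T\gtrsim1/\Gamma$. Consider rounds $2,\dots,i_1$. By (4), those that end by time $S^*\theta$ put $O(S^*\theta(\ell\eta^2)^{-2/s})=o(k)$ centers outside $B(c_1,\eta)$ in expectation. By Theorem B.1, the rest contribute at most $k\Pr[t_{i_1}>S^*\theta]=o(k)$. Each other round contributes at most $\ell$. Hence

$$\mathbb E\,\mathrm{out}(C)\le k-(i_1-1)\ell+o(k)\le(1-\Omega(1/\Gamma))k.$$

Comparing with (10) for small $\eta$ proves the claim.

**Case 2:** $s>2$. Now $\ell\ge k/\Gamma$. Apply Lemma B.2 with $\rho=\eta$, $S=t_1/\theta$, and a large constant $M$. Together with Theorem 5.1, it shows that two things hold after round 1 with probability at least $1/2$: we have $\Phi_1\lesssim\ell^{-2/s}$, and $\Omega(n\eta^s)$ points of $B(c_1,\eta)$ are at distance $\Omega((\ell\eta^2)^{-1/s})$ from the centers.

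In round 2, these points have $\lambda(x)\gtrsim\ell\eta^{-4/s}/n$. Therefore

$$\mathbb E\,\mathrm{in}(C)\gtrsim\eta^s\min\{n,\ell\eta^{-4/s}\}\ge\eta^sk\,\min\Big\{\frac1{b\kappa},\frac{\eta^{-4/s}}\Gamma\Big\}.$$

For small enough $\kappa=\kappa(s,b)$ and $\eta=\eta(s,b,\Gamma)$, this gives $\mathbb E\,\mathrm{in}(C)\ge2K\eta^sk$. Comparing with (10) completes the proof. ∎
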